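# Projection to Fairness by Zero-Sum Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Gouic, Loubes and Rigollet determined the cost of fairness in quadratic regression and the best regressor under demographic parity. We give a short proof of both results that invokes no theorem of optimal transport. We write down a penalty for each group, with weighted sum zero, such that the optimal fair prediction minimizes the penalized loss pointwise. Every fair regressor has zero expected penalty, so optimality follows by taking expectations.

## 1. Introduction

A prediction rule is often required to treat several groups of a population alike, and this requirement costs accuracy. In regression, one predicts $Y\in\mathbb R$ from features $X$ and a sensitive variable $S\in[k]=\{1,\dots,k\}$. A regressor $g$ satisfies *demographic parity* (DP) when $g(X,S)$ and $S$ are independent. Which such regressor has the smallest quadratic risk, and how much does it lose?

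Le Gouic, Loubes and Rigollet [LLR20] and, independently, Chzhen et al. [CDH+20a] found the answer. Let $Q_s$ be the quantile function of $Z=\mathbb E[Y\mid X,S]$ in group $s$, and let $\pi_s=\mathbb P(S=s)$. An individual of rank $u$ within their own group should receive the prediction
$$\bar Q(u)=\sum_{s=1}^k\pi_sQ_s(u).$$
The resulting excess risk is the value of a Wasserstein barycenter problem. In [LLR20], the excess risk is also computed for every constraint that involves only the group-wise laws of the prediction.

The proof in [LLR20] uses the existence of optimal transport maps and the multimarginal theory of Agueh and Carlier [AC11]. The shortest route we know in the literature is that of [CDH+20a], which recent extensions also follow [FWWZ26, WZW26]. It bounds the risk of a competitor by $k$ transport costs, evaluates these costs using the optimality of monotone couplings, and then minimizes over the law of the competitor. The difficulty lies in the middle step. That step is a separate theorem, usually proved by compactness and cyclical monotonicity [San15, Chs. 1–2] or by a rearrangement inequality.

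### Our contributions

We replace these three steps by the sign of a derivative. To see the idea, suppose that $\bar Q$ is invertible and put
$$\lambda_s=Q_s\circ\bar Q^{-1},\qquad P_s(y)=2\int_0^y(\lambda_s(t)-t)\,\mathrm dt .$$
Then $\sum_s\pi_sP_s=0$, so adding $P_S$ to the loss leaves the risk of every fair regressor unchanged. For an individual of rank $u$ in group $s$, the penalized loss $|Q_s(u)-y|^2+P_s(y)$ has derivative $2(\lambda_s(y)-Q_s(u))$. This is nondecreasing in $y$ and vanishes at $\bar Q(u)$. Hence $\bar Q(u)$ is the best prediction for each individual separately. The competitor is never transported or rearranged, and its law plays no role.

Linear interpolation removes the invertibility assumption, and clipping removes all questions of integrability. The outcome is one inequality, Proposition 3, from which we deduce both halves of the characterization in [LLR20], namely its Theorems 3 and 6. The optimality of monotone couplings, which earlier proofs take as input, comes out as the case of two equal groups. We use only basic integration and the quantile transform. Our proof allows atomless laws in place of densities and needs no second moment for $Z$.

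The ingredients have precedents. Potentials with zero sum are the dual variables of the barycenter problem [AC11], and the corresponding optimality criterion goes back to Knott and Smith [KS94] and Rüschendorf and Uckelmann [RU02]. Our interpolation is the one in Denneberg's lemma on comonotone variables [Den94, Prop. 4.5]. In fair learning, Lagrange multipliers have been used for discretized regression [CDH+20b] and for classification [GSC23]. Divol and Gaucher [DG24] use potentials supplied by Kantorovich duality when $S$ is unobserved. Our contribution is to observe that here the multipliers can be written down at the outset, and that checking them is the entire proof.

Section 2 sets up the model, Section 3 states the lower bounds, and Section 4 shows how the bound is attained under demographic parity. The statements of Section 3 are proved in Appendix A.

## 2. Fair regressors and ranks

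Let $(Y,X,S)$ take values in $\mathbb R\times\mathcal X\times[k]$. After discarding null groups, we have $\pi_s>0$ for all $s$. A regressor is a measurable map $g:\mathcal X\times[k]\to\mathbb R$, which may also use a random seed $\xi$ independent of $(Y,X,S)$. Its risk is $\mathcal R(g)=\mathbb E|Y-g(X,S)|^2$.

We assume that $Y$ is integrable and that the Bayes prediction $Z=\eta_S(X)=\mathbb E[Y\mid X,S]$ has finite risk $\mathcal R^\star$. The excess risk of a class $\mathcal G$ is then well defined:
$$\mathcal E(\mathcal G)=\inf_{g\in\mathcal G}\mathcal R(g)-\mathcal R^\star\in[0,\infty].$$
Every regressor satisfies
$$\mathcal R(g)-\mathcal R^\star=\mathbb E|Z-g(X,S)|^2. \tag{1}$$
Indeed, the two sides are finite together because $Y-Z\in L^2$. When they are finite, the cross term vanishes because $\mathbb E[Y-Z\mid X,S,\xi]=0$.

Let $\mu_s$ and $\nu_s(g)$ be the laws of $Z$ and $g(X,S)$ given $S=s$.

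**Definition 1** (PC class, [LLR20]). The *profile* of $g$ is $(\nu_s(g))_{s\in[k]}$. A class of regressors is *profile complete* (PC) if it contains each deterministic regressor whose profile equals that of one of its members.

An example is the class $\mathcal G_{\mathrm{DP}}$ of all regressors that satisfy demographic parity. Profiles are compared using
$$W_2^2(\alpha,\beta)=\inf\big\{\mathbb E|A-B|^2:\ A\sim\alpha,\ B\sim\beta\big\}\in[0,\infty].$$

For a CDF $F$, write $F^{-1}(u)=\inf\{z:F(z)\ge u\}$, $0<u<1$. This function is nondecreasing and maps the uniform law to the law with CDF $F$. If $A$ has a continuous CDF $F$, then $F(A)$ is uniform and $F^{-1}(F(A))=A$ almost surely [vdV98, Sec. 21.1].

Let $F_s$ be the CDF of $\mu_s$, and let $Q_s=F_s^{-1}$. When every $\mu_s$ is atomless, these facts apply within each group, so the *rank* $U=F_S(Z)$ satisfies
$$U\sim\mathsf{Unif}(0,1),\qquad U\text{ is independent of }S,\qquad Z=Q_S(U)\ \text{a.s.} \tag{2}$$
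Regressors defined through the rank are set to $0$ on the null event $U\in\{0,1\}$.

## 3. A lower bound from zero-sum penalties

In the next two statements, $k$ is arbitrary and $\pi_1,\dots,\pi_k$ are any positive weights with sum one. We begin with the penalties.

**Lemma 2.** *Let $I=[a,b]$, let $q_1,\dots,q_k:(0,1)\to I$ be nondecreasing, and put $\bar q=\sum_s\pi_sq_s$. There are continuous functions $P_1,\dots,P_k:I\to\mathbb R$ such that*

*(i) $\sum_s\pi_sP_s=0$;*

*(ii) for all $s$ and $u$, the function $y\mapsto|q_s(u)-y|^2+P_s(y)$ attains its minimum over $I$ at $y=\bar q(u)$.*

Taking expectations gives the central inequality.

**Proposition 3.** *Let $S$ have law $(\pi_s)_{s\in[k]}$, and let $Z$ be any real random variable. Denote by $Q_s$ the quantile function of $Z$ given $S=s$, and put $\bar Q=\sum_s\pi_sQ_s$. Every real random variable $G$ independent of $S$ satisfies*
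$$\mathbb E|Z-G|^2\ \ge\ D:=\sum_{s=1}^k\pi_s\int_0^1|Q_s(u)-\bar Q(u)|^2\,\mathrm du. \tag{3}$$

This inequality contains the classical quantile formula for $W_2$. Let $Z_1\sim\alpha$ and $Z_2\sim\beta$ be coupled in any way, with quantile functions $Q_\alpha$ and $Q_\beta$. Take $S$ uniform on $\{1,2\}$ and independent of $(Z_1,Z_2)$. Set $Z=Z_S$ and $G=(Z_1+Z_2)/2$. Then (3) reads
$$\tfrac14\,\mathbb E|Z_1-Z_2|^2\ge\tfrac14\int_0^1|Q_\alpha-Q_\beta|^2 .$$
Evaluating $Q_\alpha$ and $Q_\beta$ at the same uniform variable gives a coupling that achieves equality. Therefore
$$W_2^2(\alpha,\beta)=\int_0^1|Q_\alpha-Q_\beta|^2. \tag{4}$$
This is all that is needed to handle general fairness constraints.

**Theorem 4** ([LLR20, Thm. 3]). *Every class $\mathcal G$ of regressors satisfies*
$$\mathcal E(\mathcal G)\ \ge\ \inf_{g\in\mathcal G}\sum_{s=1}^k\pi_sW_2^2(\mu_s,\nu_s(g)). \tag{5}$$
*Equality holds if $\mathcal G$ is PC and every $\mu_s$ is atomless, as is the case when every $\mu_s$ has a density.*

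## 4. The optimal DP-fair regressor

We return to the Bayes prediction $Z$ and assume that every $\mu_s$ is atomless. This section does not use Theorem 4.

### 4.1. Attaining the bound using ranks

Define $g_\star(x,s)=\bar Q(F_s(\eta_s(x)))$, so that $g_\star(X,S)=\bar Q(U)$. By (2), this variable is independent of $S$, and
$$\mathbb E|Z-g_\star(X,S)|^2=\mathbb E|Q_S(U)-\bar Q(U)|^2=D.$$
By Proposition 3, every DP-fair regressor $g$, randomized or not, has $\mathbb E|Z-g(X,S)|^2\ge D$. In view of (1), $g_\star$ is optimal and $\mathcal E(\mathcal G_{\mathrm{DP}})=D$.

### 4.2. Recovering the Wasserstein barycenter

It remains to express this conclusion in the language of [LLR20]. Given any law $\nu$, choose a coupling $\gamma_s$ of $\mu_s$ and $\nu$ for each $s$. Draw $S$, and then draw a pair from $\gamma_S$. Its second coordinate has law $\nu$ in every group, so it is independent of $S$. Applying Proposition 3 and taking the infimum over the couplings gives
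$$\sum_{s=1}^k\pi_sW_2^2(\mu_s,\nu)\ge D .$$
For the law $\bar\nu$ of $\bar Q(U)$, the couplings $(Q_s(U),\bar Q(U))$ give equality. We have proved the following.

**Theorem 5** ([LLR20, Thm. 6]). *Suppose that $\mu_1,\dots,\mu_k$ are atomless. The regressor*
$$g_\star(x,s)=\sum_{t=1}^k\pi_t\,F_t^{-1}\circ F_s(\eta_s(x))$$
*is DP-fair and has the least risk in $\mathcal G_{\mathrm{DP}}$. The law $\bar\nu$ of $g_\star(X,S)$ is a Wasserstein barycenter of $\mu_1,\dots,\mu_k$ with weights $\pi_1,\dots,\pi_k$, and*
$$\mathcal E(\mathcal G_{\mathrm{DP}})=\sum_{s=1}^k\pi_sW_2^2(\mu_s,\bar\nu)=\min_\nu\sum_{s=1}^k\pi_sW_2^2(\mu_s,\nu)=D.$$

**Remark 6.** In [LLR20], $F_t^{-1}\circ F_s$ is also written as $T^t\circ T_s$, where $T_s$ transports $\mu_s$ optimally to $\bar\nu$ and $T^t$ transports $\bar\nu$ optimally to $\mu_t$. To recover this form, take $T_s=\bar Q\circ F_s$ and $T^t(\bar Q(u))=Q_t(u)$. The latter map is well defined and Lipschitz on the range of $\bar Q$, by the computation (6) below. Clearly $T^t\circ T_s=Q_t\circ F_s$. Being nondecreasing and left-continuous, $\bar Q$ is the quantile function of $\bar\nu$. Both maps therefore realize quantile couplings, which are optimal by (4).

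**Remark 7.** Proposition 3 allows atoms, so the randomized version in [LLR20, Rem. 7] follows in the same way. With an independent uniform seed $\xi$, put
$$U=(1-\xi)F_S(Z-)+\xi F_S(Z).$$
Within each group, this variable is uniform and satisfies $Q_S(U)=Z$ almost surely [Rüs09, Prop. 2.1]. Thus (2) holds, and the proof of Theorem 5 applies to the randomized prediction $\bar Q(U)$ for arbitrary $\mu_s$.

## 5. Conclusion

Under the right group-dependent penalty, the projection to fairness minimizes the loss pointwise, just as the Bayes regressor minimizes the conditional loss without a penalty. This fact yields the optimal fair regressor, the cost of fairness, and the transport formulas that describe them. The construction relies on the order of the real line, which aligns all groups along one monotone curve. For which vector-valued problems can the penalties still be written down explicitly?

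## Appendix A. Proofs

**Proof of Lemma 2.** Set $q_s(0)=a$ and $q_s(1)=b$, so that $K=\bar q([0,1])$ contains both endpoints of $I$. For $u\le v$,
$$0\le\pi_s\big(q_s(v)-q_s(u)\big)\le\bar q(v)-\bar q(u). \tag{6}$$
Hence $\lambda_s(\bar q(u)):=q_s(u)$ defines a nondecreasing Lipschitz function on $K$, and
$$\sum_{s=1}^k\pi_s\lambda_s(t)=t. \tag{7}$$
Extend each $\lambda_s$ by continuity to the closure of $K$, and then affinely across each remaining open interval of $I$. Both operations preserve monotonicity and (7). Define
$$P_s(y)=2\int_a^y(\lambda_s(t)-t)\,\mathrm dt .$$
Integrating (7) gives (i). For (ii), write $m=\bar q(u)$ and $z=q_s(u)=\lambda_s(m)$. Since $\lambda_s$ is nondecreasing, every $y\in I$ satisfies
$$\big(|z-y|^2+P_s(y)\big)-\big(|z-m|^2+P_s(m)\big)=2\int_m^y\big(\lambda_s(t)-\lambda_s(m)\big)\,\mathrm dt\ \ge\ 0.\qquad\square$$

**Proof of Proposition 3.** Let $\tau$ be the nearest-point projection of $\mathbb R$ onto $I=[-n,n]$. Apply Lemma 2 to $q_s=\tau\circ Q_s$, and define the continuous functions
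$$c_s(z)=\min_{y\in I}\big\{|z-y|^2+P_s(y)\big\},\qquad z\in I.$$
Independence and (i) give
$$\mathbb E\,P_S(\tau(G))=\mathbb E\sum_{s=1}^k\pi_sP_s(\tau(G))=0.$$
Since $\tau$ is $1$-Lipschitz, it follows that
$$
\begin{aligned}
\mathbb E|Z-G|^2&\ge\mathbb E\big[|\tau(Z)-\tau(G)|^2+P_S(\tau(G))\big]\ \ge\ \mathbb E\,c_S(\tau(Z))\\
&=\int_0^1\sum_{s=1}^k\pi_s\,c_s(q_s(u))\,\mathrm du
=\int_0^1\sum_{s=1}^k\pi_s|q_s(u)-\bar q(u)|^2\,\mathrm du .
\end{aligned}
$$
In the last step, all $k$ minima are attained at the same point $\bar q(u)$ by (ii), so the penalties cancel by (i). As $n\to\infty$, we have $q_s\to Q_s$ pointwise on $(0,1)$, and Fatou's lemma gives (3). $\square$

**Proof of Theorem 4.** Given $S=s$, the pair $(Z,g(X,S))$ has marginals $\mu_s$ and $\nu_s(g)$. Thus (5) follows from (1) and the definition of $W_2$.

For the converse, suppose that $\mathcal G$ is PC and every $\mu_s$ is atomless. Fix $g\in\mathcal G$, let $r_s$ be the quantile function of $\nu_s(g)$, and set $h(x,s)=r_s(F_s(\eta_s(x)))$. By (2), $h(X,S)=r_S(U)$ has law $\nu_s(g)$ given $S=s$, so $h\in\mathcal G$. By (1), (2) and (4),
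$$\mathcal E(\mathcal G)\le\mathbb E|Q_S(U)-r_S(U)|^2=\sum_{s=1}^k\pi_s\int_0^1|Q_s-r_s|^2=\sum_{s=1}^k\pi_sW_2^2(\mu_s,\nu_s(g)).$$
Taking the infimum over $g$ gives equality in (5). $\square$

## References

[AC11] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43 (2011), 904–924.

[CDH+20a] E. Chzhen, C. Denis, M. Hebiri, L. Oneto and M. Pontil. Fair regression with Wasserstein barycenters. *NeurIPS*, 2020. arXiv:2006.07286.

[CDH+20b] E. Chzhen, C. Denis, M. Hebiri, L. Oneto and M. Pontil. Fair regression via plug-in estimator and recalibration with statistical guarantees. *NeurIPS*, 2020.

[Den94] D. Denneberg. *Non-Additive Measure and Integral.* Kluwer, 1994.

[DG24] V. Divol and S. Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471, 2024.

[FWWZ26] Y. Feng, W. Wang, R. K. W. Wong and X. Zhang. Fair regression under demographic parity: a unified framework. arXiv:2601.10623, 2026.

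[GSC23] S. Gaucher, N. Schreuder and E. Chzhen. Fair learning with Wasserstein barycenters for non-decomposable performance measures. *AISTATS*, 2023. arXiv:2209.00427.

[KS94] M. Knott and C. S. Smith. On a generalization of cyclic monotonicity and distances among random vectors. *Linear Algebra Appl.* 199 (1994), 363–371.

[LLR20] T. Le Gouic, J.-M. Loubes and P. Rigollet. Projection to fairness in statistical learning. arXiv:2005.11720, 2020.

[RU02] L. Rüschendorf and L. Uckelmann. On the $n$-coupling problem. *J. Multivariate Anal.* 81 (2002), 242–258.

[Rüs09] L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference* 139 (2009), 3921–3927.

[San15] F. Santambrogio. *Optimal Transport for Applied Mathematicians.* Birkhäuser, 2015.

[vdV98] A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.

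[WZW26] W. Wang, X. Zhang and R. K. W. Wong. Fair regression under approximate demographic parity. arXiv:2610.25796, 2026.
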